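# The Incompressibility of Cubic Phase States

Claude

*Autonomous unpublished manuscript*

## Abstract

Aaronson used his learning theorem for quantum states to simulate any $Q$-qubit one-way protocol for a Boolean function with $O(MQ)$ classical bits, where $M$ is the length of the receiver's input. We show that this simulation is optimal up to a constant factor, even for total functions, whenever $\sqrt M\le Q\le 2^{0.99M}$. The only earlier matching example we know, due to Gavinsky, has $M=\Theta(Q)$. Ours is a cubic phase state on $m$ qutrits, tested by measurements with $O(m^2)$-bit descriptions. A classical message needs $\Omega(m^3)$ bits to replace it. The proof uses the polynomial Freiman–Ruzsa theorem. The range $Q=o(\sqrt M)$ remains open.

## 1 Introduction

Suppose we have learned a quantum state, and want to write down what we have learned. How much do we have to write?

Aaronson [1] showed that $O(Q)$ sample measurements suffice to predict most measurements on a $Q$-qubit state. If a measurement takes $M$ bits to describe, then the training set is itself a classical hypothesis of length $O(MQ)$. This gave his simulation theorem for one-way communication,
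$$\mathrm R^1(\phi)=O\big(M\,\mathrm Q^1(\phi)\big).$$
Here $\phi$ is a partial or total Boolean function, Bob's input has $M$ bits, and $\mathrm R^1$ and $\mathrm Q^1$ count the bits or qubits that Alice must send him to achieve error $1/3$.

Sending the whole training set looks wasteful, since each example costs $M$ bits and reports a single outcome. The example in [1] rules out an additive bound, but it falls polynomially short of the product. Gavinsky [5] recently found a function that attains the product with $M=\Theta(Q)$. This leaves the case where the apparent waste is greatest, in which *one* training example is much longer than the entire quantum message.

We show that nothing beyond a constant factor can be saved there either, all the way up to $M=Q^2$.

### 1.1 Statement of Result

**Theorem 1.1.** *Let $M,Q$ be positive integers with $\sqrt M\le Q\le 2^M$. Among Boolean functions $\phi$ with an $M$-bit input for Bob and $\mathrm Q^1(\phi)\le Q$, the largest value of $\mathrm R^1(\phi)$ is*
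$$\Theta\big(Q\,(M+1-\log_2Q)\big).$$
*In particular it is $\Theta(MQ)$ when $\sqrt M\le Q\le2^{0.99M}$. The lower bound holds for an explicit total function, even with public coins. The upper bound holds for all partial functions.*

The basic example is the following. Alice has a polynomial $f:\mathbb F_3^m\to\mathbb F_3$ of degree at most 3. Bob has a vector $a\in\mathbb F_3^m$ and a polynomial $q$ of degree at most 2. Define
$$\mathrm{Der}_m(f;a,q)=1\iff f(x+a)-f(x)=q(x)\text{ for all }x .$$

**Theorem 1.2.** *The total function $\mathrm{Der}_m$ has $M=\Theta(m^2)$, $\mathrm Q^1=\Theta(m)$ and $\mathrm R^1=\Theta(m^3)$.*

The classical difficulty lies in the constant term of $q$. Let $\omega=e^{2\pi i/3}$, and let
$$\nabla_af(x)=f(x+a)-f(x)-f(a)+f(0)$$
be the derivative with its constant term removed. Our main technical result says that any fixed rule for guessing the missing term works for very few polynomials.

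**Theorem 1.3.** *There is a constant $c>0$ such that, for all large $m$ and every complex-valued function $F$ with $|F|\le1$,*
$$\Pr_f\Big[\ \big|\mathbb E_a\,F(a,\nabla_af)\,\omega^{f(0)-f(a)}\big|\ge3^{-cm}\Big]\le3^{-cm^3}.$$
*Here $f$ is a uniform polynomial of degree at most 3 on $\mathbb F_3^m$, and $a$ is uniform.*

### 1.2 Objections and Variations

**Objection 1.** *Is this just Gavinsky's example with the degree raised by one?*

**Response.** The function is the natural cubic analogue of his, but it needs a different proof. His argument takes moments of order $\Theta(m)$ in an $m$-qubit problem, which gives tail bounds of $2^{-\Theta(m^2)}$. We need a tail bound of $2^{-\Theta(m^3)}$ against an arbitrary function of $\Theta(m^2)$ bits. Taking many indexed copies of his function extends it to $Q\ge M$, but at $M=Q^2$ it gives only $\Omega(M)$.

**Objection 2.** *Why qutrits?*

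**Response.** Over $\mathbb F_p$ with $p\ge5$, the analogue of Theorem 1.3 is false. Euler's identity recovers the cubic part of $f(a)$ from the derivative in direction $a$, after a division by 3. Alice then needs to send only the $O(m^2)$ lower-degree coefficients. Our proof comes down to the fact that $3\theta=2$ has no solution in $\mathbb F_3$.

**Objection 3.** *Could Bob's input be long merely because it is badly encoded?*

**Response.** No. Since $\mathrm R^1/\mathrm Q^1=\Omega(m^2)$, the simulation theorem itself shows that every encoding needs $\Omega(m^2)$ bits.

**Objection 4.** *The theorem says nothing when $Q=o(\sqrt M)$, and $c$ is not explicit.*

**Response.** Both limitations are real. Section 4 explains where the method stops.

### 1.3 Related Work

**One-way communication.** The closest work is Gavinsky's [5], which uses quadratic forms over $\mathbb F_2$ to obtain a total function with $\mathrm R^1=\Theta((\mathrm Q^1)^2)$. Theorem 1.2 makes this gap cubic, while keeping $\mathrm R^1$ linear in the input length. Boolean Hidden Matching [6] gives an exponential gap for a partial function, but its classical complexity is polynomially below $M\,\mathrm Q^1$. Our quantum protocol is a form of Watrous's subgroup membership test [14], studied as a communication protocol in [3, 4]. The upper bound in Theorem 1.1 is a small variation on the matrix multiplicative weights argument of [2].

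**Additive combinatorics.** We use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [8] as a black box. We also adapt four known arguments: reducing correlations by conditioning on random samples [10, 11], the entropic Balog–Szemerédi–Gowers lemma [13, 8], Gowers's additive-quadruple argument [7], and the symmetry argument of Green–Tao and Samorodnitsky [9, 12]. We prove the versions we need.

### 1.4 Implications

Let $|f\rangle=3^{-m/2}\sum_x\omega^{f(x)}|x\rangle$. Section 3 defines a distribution $\mathcal D_f$ over measurements with $O(m^2)$-bit descriptions, each of which accepts $|f\rangle$ with probability $1$ or $1/4$. By [1], $O(m)$ samples suffice to learn $|f\rangle$ under $\mathcal D_f$.

By Theorem 1.3, a fixed classical hypothesis predicts 90% of these measurements to within $1/3$ for at most a $3^{-cm^3}$ fraction of the $f$'s. So under any fixed encoding of hypotheses, most $f$ require $\Omega(m^3)$ bits. The shortest successful hypothesis is about as long as the training set.

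The same bound applies to the trusted classical string that [1] uses to verify untrusted quantum software. Suppose a fixed verifier is complete and sound on 90% of $\mathcal D_f$. Optimizing over the untrusted state turns the trusted string into a hypothesis of the above kind. So the string needs $\Omega(m^3)$ bits for most $f$, however large the untrusted state is.

## 2 The Classical Complexity of Cubic Phase States

We prove Theorem 1.3 by contradiction, in three steps. First, we show that a certain correlation cannot occur on any large linear space of inputs for Bob. Second, we show that once some random derivatives of $f$ are revealed, Bob's input looks like a uniform element of such a space. Third, we show that a successful rule $F$ would produce the forbidden correlation. The proofs are in the Appendix.

Throughout, $n\to\infty$ along a sequence. A quantity is *negligible* if it is at most $3^{-\Omega(n)}$, and *noticeable* if it is at least $3^{-o(n)}$. A function is *bounded* if its modulus is at most 1. Entropies $H$ and unmarked logarithms are in base 3.

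We write $\partial_XF(P)=F(P+X)\overline{F(P)}$ and $\|F\|_{U^2}^4=\mathbb E_{P,X,X'}\,\partial_X\partial_{X'}F(P)=\sum_\xi|\hat F(\xi)|^4$.

### 2.1 A Forbidden Correlation

Let $V=V_1\oplus\dots\oplus V_4$ be an $\mathbb F_3$-space with *blocks* $V_i$ of dimension $\Theta(n)$, and let $N=\dim V$. A *block subspace* is a direct sum of subspaces of the blocks. The *block span* of some vectors is the span of all their block components.

Let $\mathcal A=\bigotimes_i(\mathbb F_3\oplus V_i)$ be the commutative graded algebra with $V_iV_i=0$. Thus $\mathcal A^1=V$, and $\mathcal A^2$ is the sum of six *faces* $V_i\otimes V_j$. For $h\in\mathcal A^2$, let $h_{(i)}$ be its part on the faces avoiding block $i$. The dual of $\mathcal A^2$ is the space $\mathcal Q(V)$ of symmetric bilinear forms that vanish on every $V_i\times V_i$.

**Lemma 2.1.** *Suppose $b_1,\dots,b_r$ have linearly independent components in every block, and likewise $a,b$. Let $B$ be the block span of $a,b$.*

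1. *We have $\sum_sb_su_s=0$ if and only if $u_s=\sum_t\theta_{st}b_t$ for an antisymmetric matrix $\theta$. This also holds with three blocks.*
2. *Write $a_i,b_i$ for the components of $a,b$. If $h_i,h_i'\in\mathcal A^2$ avoid block $i$ and $\sum_i(a_ih_i+b_ih_i')=0$, then all $h_i,h_i'$ lie in $B\mathcal A^1$.*
3. *$\dim(a\mathcal A^2+b\mathcal A^2)\ge2\dim\mathcal A^2-N-O(1)$.*

**Lemma 2.2.** *Let $\Lambda\le\mathcal A^2$ have dimension $o(n^2)$. There is a block subspace $U$ of dimension $o(n)$ with the following property. If $B$ is the block span of at most five independent uniform vectors, then except with negligible probability, the images of $\Lambda$ and $B\mathcal A^1$ in the algebra of $V/U$ meet only in $0$, and $\dim(\Lambda\cap B\mathcal A^1)=o(n)$.*

**Definition 2.3.** A *system* over $V$ is a finite $\mathbb F_3$-space $E$ with linear maps $Y\mapsto a_Y\in V$ and $Y\mapsto g_Y\in\mathcal Q(V)$, the first of which is onto. We call $a_Y$ the *direction* of $Y$. The *annihilator* of the system is $\Lambda=\{g_Y:a_Y=0\}^\perp\le\mathcal A^2$. The *commutator* is
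$$[Z,Y]=g_Z(a_Y,\cdot)-g_Y(a_Z,\cdot)\in V^*,$$
and $C(Z)=\{Y:[Z,Y]=0\}$.

**Proposition 2.4.** *There is no sequence of systems with $\dim\Lambda=o(n^2)$, and bounded functions $F_1,F_2$ on $E$, such that a noticeable fraction of $Z\in E$ admit a linear form $\lambda_Z$ with*
$$\Big|\sum_{Y\in C(Z)}F_1(Y+Z)\,F_2(Y)\,\omega^{g_Z(a_Y,a_Y)+\lambda_Z(Y)}\Big|\ \ge\ 3^{-o(n)}\,|E|\,3^{-N}.\tag{1}$$

### 2.2 Making Bob's Input Linear

Suppose Theorem 1.3 is false. Then along a sequence of $m$'s, some $F$ has correlation at least $\eta=3^{-o(m)}$ for a $3^{-o(m^3)}$ fraction of the polynomials.

Put $n=\lfloor m/5\rfloor$, and split $\tilde V=\mathbb F_3^m$ as $\tilde V_0\oplus\dots\oplus\tilde V_4$ with $\dim\tilde V_i=n$ for $i\ge1$. Let $\mathcal F$ be the space of cubic forms that have degree at most 1 in each of $\tilde V_1,\dots,\tilde V_4$. For $f\in\mathcal F$, let $T$ be its third derivative, a symmetric trilinear form. Since $1/2=-1$ in $\mathbb F_3$,
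$$f(a+b)=f(a)+f(b)-T(b,a,a)-T(b,b,a).\tag{2}$$

Hence $\nabla_af$ is determined by $Y_a=(a,T(a,\cdot,\cdot))$. This lies in the space $\mathcal Y$ of pairs $(a,g)$, where $a\in\tilde V$ and $g$ is a symmetric form on $\tilde V$ vanishing on $\tilde V_i\times\tilde V_i$ for $i\ge1$. Define commutators on $\mathcal Y$ by the formula above. Then $[Y_a,Y_b]=0$.

Restrict to the best coset of $\mathcal F$, and absorb a coset representative into $F$. This gives a bounded $F$ on $\mathcal Y$ and a set $\mathcal F^*\subseteq\mathcal F$ of density $3^{-o(n^3)}$ such that
$$\big|\mathbb E_aF(Y_a)\,\omega^{-f(a)}\big|\ge\eta\qquad\text{for all }f\in\mathcal F^*.\tag{3}$$
From now on $f$ is uniform in $\mathcal F^*$.

We reveal some derivatives, chosen independently of $f$. Let $W$ be a uniform complement of $\tilde V_1\oplus\dots\oplus\tilde V_4$. For $i\ge1$, let $W_i$ be spanned by $t_i$ independent uniform vectors of $\tilde V_i$. Here $t_i=1+\sigma_i+\sigma_i'$, where the eight $\sigma$'s are independent and uniform in $\{0,\dots,\lfloor n/5\rfloor\}$. Put $L=W+\sum_iW_i$. The *pinning* $\mathcal P$ consists of these choices together with $T(L,\cdot,\cdot)$.

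For each pinning, fix a form $f_0\in\mathcal F$ consistent with it, with third derivative $T_0$. The quotient $V=\tilde V/L$ has four blocks $V_i=\tilde V_i/W_i$. Let $\mathcal Y_{\mathcal P}$ consist of the $(a,g)\in\mathcal Y$ for which $g-T_0(a,\cdot,\cdot)$ vanishes on $L\times\tilde V$. Every possible $Y_a$ lies in $\mathcal Y_{\mathcal P}$. The map
$$\pi(a,g)=\big(a+L,\ g-T_0(a,\cdot,\cdot)\big)$$
sends $\mathcal Y_{\mathcal P}$ onto $V\oplus\mathcal Q(V)$, preserves commutators, and has kernel $\{Y_w:w\in L\}$.

For random variables in an abelian group, let $d[X;X']=H(X-X')-\frac12H(X)-\frac12H(X')$, where $X$ and $X'$ are taken independent.

**Theorem 2.5** (Gowers, Green, Manners and Tao [8], entropy form). *There is an absolute constant $C$ such that every random variable $X$ in a finite $\mathbb F_3$-space satisfies $d[X;U_E]\le C\,d[X;X]$ for some subspace $E$. Here $U_E$ is uniform on $E$.*

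**Proposition 2.6.** *One can assign to each pinning a subspace $E$, with $\ker\pi\le E\le\mathcal Y_{\mathcal P}$, which $\pi$ makes into a system, so that the following holds for some $\varepsilon=o(1)$. Let $a,b\in\tilde V$ be independent and uniform, and put $Y=Y_a$ and $Z=Y_b$. Then with probability $1-o(1)$:*

1. *The annihilator of $E$ has dimension at most $\varepsilon n^2$.*
2. *The cosets $Y+E$ and $Z+E$ are popular, meaning that each has conditional probability at least $3^{-\varepsilon n}$ given $\mathcal P$.*
3. *The observed values satisfy $\Pr[Z\mid\mathcal P]\le3^{\varepsilon n}/|E|$ and $\Pr[Y\mid\mathcal P,Z]\le3^{\varepsilon n}/|E\cap C(Z)|$.*

### 2.3 From Prediction to Correlation

Proposition 2.6 uses only the density of $\mathcal F^*$. We now use (3). The difficulty is that Bob's actual inputs might fill only a $3^{-o(n)}$ fraction of $E$, and (3) says nothing about $F$ on the rest.

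What helps is that $F$ is accurate on average over an entire coset of the revealed directions, and such a coset has $3^{\Omega(n)}$ points. Squaring this average makes the unknown part of $E$ contribute nonnegatively. The diagonal terms are too few to account for the result.

**Proposition 2.7.** *Under (3), there is a sequence of systems with $\dim\Lambda=o(n^2)$, and bounded functions $F_1,F_2$, for which (1) holds for a noticeable fraction of $Z$.*

This contradicts Proposition 2.4, and so proves Theorem 1.3.

## 3 Application to Quantum Communication

To compute $\mathrm{Der}_m$, Alice sends $|f\rangle$, and Bob runs the Hadamard test for the unitary $|x\rangle\mapsto\omega^{q(x)}|x+a\rangle$. The test accepts with probability
$$\tfrac12+\tfrac12\,\mathrm{Re}\,\mathbb E_x\,\omega^{q(x)+f(x)-f(x+a)}.$$
On a yes-instance this is 1. Otherwise the exponent is a nonzero polynomial of degree at most 2, so it is nonzero on at least a third of the points, and the probability is at most $3/4$. Four repetitions give $\mathrm Q^1(\mathrm{Der}_m)\le8m$.

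The hard distribution $\mathcal D_f$ takes $a$ uniform and $q(x)=f(x+a)-f(x)+e$. Here $e=0$ with probability $1/2$, and $e=\pm1$ with probability $1/4$ each. Given any $\{0,1\}$-valued rule $A(a,q)$, put $F(a,q)=\sum_{s\in\mathbb F_3}\omega^sA(a,q+s)$. Then $|F|\le1$, and
$$\Pr_{\mathcal D_f}[A\text{ is correct}]=\tfrac12+\tfrac12\,\mathrm{Re}\,\mathbb E_aF(a,\nabla_af)\,\omega^{f(0)-f(a)}.\tag{4}$$
Thus Theorem 1.3 limits the number of polynomials for which any one message is useful.

Let $\mathrm{Der}_{m,k}$ be the function in which Alice has $k$ polynomials and Bob's input also selects one of them.

**Corollary 3.1.** *For all large $m$ and all $k\ge1$, we have $\mathrm Q^1(\mathrm{Der}_{m,k})\le8km$ and $\mathrm R^1(\mathrm{Der}_{m,k})=\Omega(km^3)$, even with public coins.*

Taking $k=1$ proves Theorem 1.2. The matching classical upper bound is trivial, and $\mathrm Q^1=\Omega(m)$ follows from the simulation theorem. Theorem 1.1 follows by choosing $m$ and $k$, as shown in the Appendix.

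## 4 Open Problems

Is $O(MQ)$ optimal up to a constant factor when $Q=M^\alpha$ with $0<\alpha<1/2$? The natural candidates are polynomials of degree $p$ over $\mathbb F_p$, which have $Q=\Theta(m)$ and $M=\Theta(m^{p-1})$. Our method stops at $p=3$. Pinning leaves an entropy error of $o(M/Q)$, while the forbidden correlation tolerates only $o(Q)$.

At the other extreme, when $Q=O(\log M)$, can the simulation be improved to $O(M)$?

## 5 Appendix: Proofs

### Proof of Lemma 2.1

(1) On the face $V_i\otimes V_j$, the relation reads $\sum_s(b_{s,i}\otimes u_{s,j}+u_{s,i}\otimes b_{s,j})=0$. Reducing the second factor modulo the $b_{t,j}$ gives $u_{s,j}=\sum_t\theta^{(j)}_{st}b_{t,j}$. The relation then becomes $\theta^{(j)}=-(\theta^{(i)})^{\mathsf T}$ for all $i\ne j$. With at least three blocks, all these matrices are equal and antisymmetric. The converse is commutativity.

(2) Fix $i$, and reduce modulo the ideal generated by the $a_j,b_j$ with $j\ne i$. The relation becomes $a_i\otimes\bar h_i+b_i\otimes\bar h_i'=0$, so $\bar h_i=\bar h_i'=0$.

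(3) Suppose $ah+bh'=0$. We have $a_ih=a_ih_{(i)}$, and every face avoids some block, so part 2 gives $h,h'\in B\mathcal A^1$. Extend each pair $a_l,b_l$ to a basis of $V_l$ by new vectors $e$. Then $h=h_0+\sum_eeu_e$, where $h_0\in B\cdot B$, and $u_e\in B$ has no component in the block of $e$. Write $h'$ likewise.

For $e\in V_l$, the coefficient of $e$ in the relation gives $(a-a_l)u_e+(b-b_l)u_e'=0$. By part 1 for the other three blocks, this leaves one degree of freedom per $e$. So the map $(h,h')\mapsto ah+bh'$ has a kernel of dimension at most $N+O(1)$. ∎

### Proof of Lemma 2.2

View elements of $\mathcal A^2$ as symmetric maps $V^*\to V$ with zero diagonal blocks. Every element of $B\mathcal A^1$ has rank at most $\rho=40$. Fix $\delta>0$.

*Claim. Let $\mathcal X$ be a nonempty set of nonzero symmetric maps of rank at most $\rho$, whose span has dimension $o(n^2)$. Then some $v\ne0$ lies in the images of at least a $3^{-\delta n}$ fraction of them.*

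Suppose not. We build $\mathcal X=\mathcal X_0\supseteq\mathcal X_1\supseteq\cdots$ with $|\mathcal X_j|\ge3^{-(\rho+1)j}|\mathcal X|$, continuing while $(\rho+1)(j+1)\le\delta n/2$.

Two random members $h,h'$ of $\mathcal X_j$ have images meeting only in $0$ with probability at least $1-3^{\rho-\delta n/2}\ge1/2$. For a uniform $\varphi\in V^*$, we therefore have $h\varphi=0\ne h'\varphi$ with probability at least $3^{-\rho-1}$. So some $\varphi$ is killed by at least a $3^{-\rho-1}$ fraction of $\mathcal X_j$, and is not killed by at least that fraction. Let $\mathcal X_{j+1}$ be the first of these two sets.

The second set has at least $3^{-\delta n/2}|\mathcal X|$ members, so $h\varphi$ takes at least $3^{\delta n/2}$ values on it. Hence the dimension of the span drops by at least $\delta n/2$ from $\mathcal X_j$ to $\mathcal X_{j+1}$. There are $\Omega(n)$ steps, which is a contradiction. This proves the claim.

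Now suppose $\Lambda$ has more than $3^{3\rho\delta n}$ nonzero elements of rank at most $\rho$. Apply the claim, keep the elements whose image contains $v$, and quotient $V$ by the block span of $v$. The kept elements drop in rank. Either $\dim\Lambda$ drops by at least $\delta n$, or the number of distinct nonzero elements we hold falls by a factor of at most $3^{3\delta n}$. In the second case, repeat with those elements. The second case cannot occur $\rho$ times in a row. So we can lower $\dim\Lambda$ by $\delta n$ at a cost of at most $4\rho$ dimensions of $V$.

After $o(n)$ such rounds, at most $3^{3\rho\delta n}$ nonzero elements of rank at most $\rho$ remain. Letting $\delta\to0$ slowly, we obtain $U$ of dimension $o(n)$ such that the image of $\Lambda$ has only $3^{o(n)}$ such elements.

A fixed one of them lies in the image of $B\mathcal A^1$ only if the image of $B$ meets the row or column space of one of its nonzero faces nontrivially. This has negligible probability, and a union bound gives the first assertion. Finally, $B\cap U=0$ except with negligible probability. Then $\Lambda\cap B\mathcal A^1\subseteq B\mathcal A^1\cap U\mathcal A^1=B\cdot U$, which has dimension $o(n)$. ∎

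### Proof of Proposition 2.4

We use the following form of the symmetry argument. If $K\le E$, $\tau$ is bilinear, and $\varphi_1,\varphi_2,\varphi_3$ are bounded, then
$$\Big|\mathop{\mathbb E}_{P\in E,\,D\in K}\varphi_1(P+D)\varphi_2(P)\varphi_3(D)\,\omega^{\tau(D,P)}\Big|^4\le\mathop{\mathbb E}_{D,D'\in K}\omega^{\tau(D,D')-\tau(D',D)}.\tag{5}$$
To prove it, apply Cauchy–Schwarz to duplicate $D$, and substitute $P=S-D-D'$. For fixed $S$, the summand is $\omega^{\tau(D',D)-\tau(D,D')}$ times a bounded function of $D$ and a bounded function of $D'$. If this alternating form has rank $r$ on $K$, the average has modulus at most $3^{-r/2}$. The right side of (5) is $3^{-r}$.

Call $b_1,\dots,b_r\in V$ *generic* if they are linearly independent, and $\sum_sb_su_s\in\Lambda$ holds only when $u_s=\sum_t\theta_{st}b_t$ with $\theta$ antisymmetric. This property passes to subtuples and survives a change of basis of the span. Call the system *regular* if five uniform vectors are generic except with negligible probability.

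Suppose (1) holds for a noticeable fraction of $Z$.

**Step 1: We may assume that the system is regular.** Take $U$ from Lemma 2.2. A block complement $V^\circ$ of $U$ defines a system $E^\circ=\{Y:a_Y\in V^\circ\}$, with all forms restricted to $V^\circ$. Its annihilator is the intersection of $\Lambda$ with the algebra of $V^\circ$. It is regular by Lemmas 2.2 and 2.1(1).

Discard the negligible fraction of $Z$ whose direction $b$ has a component in $U$, or fails $\dim\{u:bu\in\Lambda\}=o(n)$. For each remaining $Z$, any direction is taken by at most $|E|3^{-2N+o(n)}$ elements of $C(Z)$.

Choose $V^\circ$ uniformly among the block complements containing $b$. All but a negligible fraction of the directions $a$ satisfy $a_i\notin U_i+\langle b_i\rangle$ for every $i$. Each of these lies in $V^\circ$ with probability exactly $3^{-\dim U}$. So the sum in (1), restricted to $a_Y\in V^\circ$, has expectation of modulus at least $|E|3^{-N-o(n)}$. Its modulus never exceeds $|E|3^{-N+o(n)}$, so it satisfies the bound in (1) with noticeable probability.

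A uniform block complement contains $b$ with probability $3^{-\dim U}$. Hence a single $V^\circ$ works for a noticeable fraction of $Z\in E^\circ$. Finally, the indicator of $[Z,Y]|_U=0$ is an average of linear phases in $Y$. By changing $\lambda_Z$ we can drop that condition, and we obtain (1) for the system $E^\circ$.

**Step 2: Counting commuting tuples.** Suppose $Z_1,\dots,Z_r$ have generic directions $b_1,\dots,b_r$. Let $Y\in E$ be uniform, and put $v_s=[Z_s,Y]$. Then $(a_Y,v_1,\dots,v_r)$ is uniform on the solutions of
$$v_s(b_t)-v_t(b_s)=[Z_s,Z_t](a_Y)\qquad(s<t).\tag{6}$$
Indeed, (6) follows by expanding the definitions. The direction map is onto. On its kernel, genericity says precisely that every tuple with $v_s(b_t)=v_t(b_s)$ occurs.

In particular, if $Z$ has generic direction, then $|C(Z)|=|E|3^{-N}$. The linear forms vanishing on $C(Z)$ are then the distinct forms $[Z,\cdot](u)$ with $u\in V$.

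Below we sample at most five elements in sequence, each uniformly subject to prescribed commutators with earlier ones, or to a bounded number of scalar linear conditions. By (6), at each step the new direction and the new unprescribed commutators are uniform on an affine space of bounded codimension. So, except with negligible probability, the resulting tuple is *typical*: its directions are generic and its unprescribed commutators are linearly independent.

If two such procedures have the same typical tuples, and each gives all typical tuples equal probability, then they agree up to negligible total variation distance.

**Step 3: Freeing the base point.** Write $F=F_1$. Below, $d,x,x_i,p$ are the directions of $D,X,X_i,P$. A noticeable Fourier coefficient implies a noticeable $U^2$ norm, so (1) shows that
$$\mathop{\mathbb E}_{Z}\ \mathop{\mathbb E}_{Y,X_1,X_2\in C(Z)}\ \partial_{X_1}\partial_{X_2}F(Y+Z)\ \partial_{X_1}\partial_{X_2}F_2(Y)\ \omega^{2g_Z(x_1,x_2)}$$
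is noticeable. By Step 2 we may instead choose $Y,X_1,X_2$ uniformly, and then choose $Z$ commuting with all three. For a typical triple, (6) gives exactly $|E|3^{-3N}$ choices of $Z$.

Apply Cauchy–Schwarz to duplicate $Z$ as $Z,Z'$, and put $D=Z-Z'$ and $P=Y+Z'$. We find that
$$\mathbb E\ \partial_D\partial_{X_1}\partial_{X_2}F(P)\ \omega^{2g_D(x_1,x_2)}\tag{7}$$
is noticeable.

We now sample this tuple in another order. Choose $D$ uniformly, and then $X_1,X_2\in C(D)$. Next choose $P$ subject to $v(x_1)=v(x_2)=0$, where $v=[D,P]$. Finally choose $Z'$ subject to
$$[X_1,Z']=[X_2,Z']=[P,Z']=0,\qquad[D,Z']=v.$$
These conditions are equivalent to the original commutation relations, since (6) forces $v(x_i)=0$.

In both orders, the unprescribed commutators are $[X_1,X_2]$, $[X_1,P]$, $[X_2,P]$ and $v=[Z,Z']$. When these are independent, the other four equations in (6) are independent conditions on the direction of $Z'$. So the number of choices of $Z'$ is a positive constant, and Step 2 applies.

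Thus, up to negligible error, we may take $P$ uniform in (7), provided we insert the weight
$$\sum_{\theta_1,\theta_2\in\mathbb F_3}\omega^{\theta_1v(x_1)+\theta_2v(x_2)}.$$
Fix $D$ and a coset of $C(D)$, on which $v$ is constant. Each of the nine terms is a Gowers inner product of four copies of $\partial_DF(P)\,\omega^{g_D(p,p)}$, multiplied by linear phases. By the Gowers–Cauchy–Schwarz inequality, each has modulus at most the term with $\theta_1=\theta_2=0$. So (7) remains noticeable with $P$ uniform and no weight.

Put $X=X_1$ and $G_X(P)=\partial_XF(P)\,\omega^{g_X(p,p)}$. Since $[D,X]=0$, we have $g_D(x,\cdot)=g_X(d,\cdot)$. So the integrand of (7) is $\partial_{X_2}\partial_DG_X(P)$. Averaging over $X_2$ and $P$ shows that
$$\mathop{\mathbb E}_X\ \mathop{\mathbb E}_{D\in C(X)}\ \sum_{u\in V}\Big|\mathbb E_P\,\partial_DG_X(P)\,\omega^{-[D,P](u)}\Big|^2\tag{8}$$
is noticeable. Here and below, a sum over $u$ is omitted when the direction of the element inside the commutator is not generic.

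**Step 4: An inequality from additive quadruples.** Let $K\le E$, and let $G$ be bounded. For $D\in K$, let $q_D$ be a polynomial of degree at most 2 on $E$ whose quadratic part is linear in $D$. Put
$$\beta(D,u)=\mathbb E_P\,\partial_DG(P)\,\omega^{q_D(P)-[D,P](u)},$$
with $\beta=0$ if $d$ is not generic. Parseval gives $\sum_u|\beta(D,u)|^2\le1$.

Let $\mathcal U$ be either $V$, or $V$ with a one-dimensional subspace removed. Put $s=\mathbb E_{D\in K}\sum_{u\in\mathcal U}|\beta(D,u)|^2$. Let $\zeta$ be the probability that three uniform elements of $K$ fail to have generic directions and independent commutators. We claim that
$$s^4\le\mathbb E_D\max_u|\beta(D,u)|+256\zeta,\tag{9}$$
and that, if every $q_D$ is zero,
$$s^4\le\max_{u\in\mathcal U}\mathbb E_D|\beta(D,u)|+256\zeta.\tag{10}$$

Let $\Psi_D(P)=\sum_{u\in\mathcal U}\beta(D,u)\,\omega^{[D,P](u)}$. This is a conditional expectation of a bounded function with at most three Fourier terms removed, so $|\Psi_D|\le4$. With $\Phi_D=\omega^{q_D}\overline{\Psi_D}$, we have $s=\mathbb E_{P,D}\,G(P+D)\overline{G(P)}\,\Phi_D(P)$. Two applications of Cauchy–Schwarz give
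$$s^4\le\mathbb E\ \Phi_{D_1}(P)\,\overline{\Phi_{D_2}(P)}\,\overline{\Phi_{D_3}(P')}\,\Phi_{D_4}(P').$$
Here $P\in E$ and $D_1,D_2,D_3\in K$ are independent and uniform, $D_4=D_2+D_3-D_1$, and $P'=P+D_1-D_3$.

Expand the four $\Psi$'s. The terms quadratic in $P$ cancel. So the term indexed by $(u_1,\dots,u_4)$ survives the average over $P$ only if
$$[D_1,\cdot](u_1-u_4)-[D_2,\cdot](u_2-u_4)-[D_3,\cdot](u_3-u_4)$$
equals a certain linear form determined by the $D_i$. That form is zero if every $q_D$ is zero.

Outside the event of probability $\zeta$, the map $(u_1,u_2,u_3)\mapsto\sum_i[D_i,\cdot](u_i)$ is injective. Indeed, genericity forces a kernel element to have $u_i=\sum_j\theta_{ij}d_j$ with $\theta$ antisymmetric. Then (6) gives $\sum_{i<j}\theta_{ij}[D_i,D_j]=0$, so $\theta=0$. Therefore
$$s^4\le\mathbb E\sum_{u\in\mathcal U}\ \prod_{i=1}^4\big|\beta(D_i,u+u_i^0)\big|+256\zeta,$$
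where the shifts $u_i^0$ depend only on the $D$'s.

Applying Cauchy–Schwarz and Parseval to the last two factors gives (9). If every $q_D$ is zero, the shifts vanish. Each of the pairs $(D_1,D_2)$ and $(D_3,D_4)$ is uniform on $K^2$. So the main term is at most $\sum_{u\in\mathcal U}\big(\mathbb E_D|\beta(D,u)|^2\big)^2$, which gives (10).

**Step 5: Only three values of $u$ matter in (8).** Apply (10) with $K=C(X)$, $G=G_X$ and $\mathcal U=V\setminus\langle x\rangle$. By (5),
$$\big(\mathbb E_D|\beta(D,u)|\big)^4\le\Pr_{D\in C(X)}\big[\,[D,\cdot](u)\text{ vanishes on }C(X)\,\big].$$
Such vanishing means that $[D,\cdot](u)=[X,\cdot](u')$ for some $u'$, and hence $du-xu'\in\Lambda$. If $u\notin\langle x\rangle$, this forces $(x,d)$ to be nongeneric. The resulting bound does not depend on $u$, and its average over $X$ is negligible. So is the average of $\zeta$, by Step 2.

Hence, for some fixed $\theta\in\mathbb F_3$, the term $u=\theta x$ of (8) is noticeable.

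For $D\in C(X)$, equation (6) gives $[D,P](x)=[X,P](d)$. This is the increment of the function $P\mapsto[X,P](p)$ along $D$. Define
$$q_X(P)=g_X(p,p)-\theta\,[X,P](p)=(1-\theta)\,g_X(p,p)+\theta\,g_P(x,p),$$
and put $G_X'=\partial_XF\cdot\omega^{q_X}$. We have shown that $\mathbb E_X\mathbb E_{D\in C(X)}|\mathbb E_P\,\partial_DG_X'(P)|^2$ is noticeable.

The average over $D$ equals the sum, over cosets of $C(X)^\perp$, of the square of the Fourier mass of $G_X'$ on the coset. It is therefore at most the largest such mass. So for suitable linear forms $\lambda_X$,
$$\mathbb E_X\sum_u\Big|\mathbb E_P\,\partial_XF(P)\,\omega^{q_X(P)-\lambda_X(P)-[X,P](u)}\Big|^2$$
is noticeable.

**Step 6: The contradiction.** Now apply (9) with $K=E$ and $G=F$. It shows that $\mathbb E_X\max_\xi|\widehat{G_X'}(\xi)|$ is noticeable. Hence so is
$$\mathbb E_X\|G_X'\|_{U^2}^4=\mathop{\mathbb E}_{X,Y,Z,P\in E}\partial_X\partial_Y\partial_ZF(P)\ \omega^{\tau_Z(X,Y)},$$
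where, writing $y,z$ for the directions of $Y,Z$,
$$\tau_Z(X,Y)=2(1-\theta)\,g_X(y,z)+\theta\,g_Y(x,z)+\theta\,g_Z(x,y).$$

Fix $Z$ and $P$, apply (5) in the variables $X,Y$, and average. We find that $\mathbb E\,\omega^{\tau_Z(X,Y)-\tau_Z(Y,X)}$ is noticeable. But
$$\tau_Z(X,Y)-\tau_Z(Y,X)=(2-3\theta)\,[X,Y](z)=2\,[X,Y](z).$$
So that expectation equals $\Pr\big[[X,Y]=0\big]$, which is negligible. ∎

### Proof of Proposition 2.6

All entropies are conditional on the pinning, and $\mathbb E$ also averages over pinnings. Until Step 4 we regard $a,b$ as elements of $V$, with components $a_i,b_i$ and block span $B$. We assume that each pair $a_i,b_i$ is linearly independent. Failure has negligible probability, and every quantity below is $O(n^3)$.

The form $\bar T=T-T_0$ is a linear functional on $\mathcal A^3$. Every such functional arises from an element of $\mathcal F$, by pullback along $\tilde V\to V$. For $I\le\mathcal A^3$, put
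$$\operatorname{def}(I)=\dim I-H(\bar T|_I).$$
This is nonnegative and increasing in $I$. Submodularity of entropy gives
$$\operatorname{def}(I)+\operatorname{def}(J)\le\operatorname{def}(I+J)+\dim(I\cap J).\tag{11}$$

**Step 1: Small second differences.** For fixed $t=(t_1,\dots,t_4)$, take the rank of the map $f\mapsto T(L,\cdot,\cdot)$ on $\mathcal F$, and subtract the entropy of its value given only the choice of $L$. Let $\Theta(t)$ be the average of this difference over $L$. The density of $\mathcal F^*$ gives $0\le\Theta(t)\le o(n^3)$.

By the chain rule, adding fresh vectors with span $B'$ increases $\Theta$ by $\mathbb E\operatorname{def}(B'\mathcal A^2)$. Averaging over the $\sigma$'s makes differences telescope. So the first differences of $\Theta$ have expectation $o(n^2)$, and the second differences have expectation $o(n)$, even at bounded shifts of $t$. Consequently
$$\mathbb E\operatorname{def}(a_i\mathcal A^2)=o(n^2),\qquad\mathbb E\operatorname{def}(B\mathcal A^2)=2\sum_i\mathbb E\operatorname{def}(a_i\mathcal A^2)+o(n).\tag{12}$$

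**Step 2: One block at a time.** Fix $i$, and temporarily condition on a pinning with only $t_i-1$ vectors in block $i$. Let $A=Y_u$ and $A'=Y_{u'}$, for independent uniform $u,u'\in\tilde V_i$. Since $V_iV_i=0$, the spaces $u\mathcal A^2$ and $u'\mathcal A^2$ meet trivially except with negligible probability. So, up to a negligible term, the mutual information $\iota=I(A;A')$ averages to a second difference of $\Theta$. Thus $\mathbb E\,\iota=o(n)$.

The variables $A$, $A'$ and $S=A+A'$ have the same entropy $h$. Take two copies $(A_1,A_1')$ and $(A_2,A_2')$ that are conditionally independent given $S$. Put $D=A_1-A_2'=A_2-A_1'$. Then $H(D,A_1,A_1')=3h-2\iota$, while $H(D,A_1)$ and $H(D,A_1')$ are at most $2h$. Submodularity gives $H(D)\le h+2\iota$, and so
$$H(D\mid S)-H(A\mid S)\le3\iota.$$

Conditioning on $S$ amounts to revealing the $t_i$-th derivative in block $i$. Given the resulting pinning, $A_1$ and $A_2'$ are independent, and both are distributed as $Y_u$ for a fresh $u$. This law is invariant under $\{Y_w:w\in W_i\}$, so we may pass to the quotient. Therefore $Y^{(i)}=(a_i,\bar T(a_i,\cdot,\cdot))$ satisfies $\mathbb E\,d[Y^{(i)};Y^{(i)}]=o(n)$.

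Apply Theorem 2.5 in the direct sum of $V_i$ with the forms on the faces avoiding $i$. Since $d[X;U_E]=H(X\bmod E)+\frac12(\dim E-H(X))$ and $H(X)\le\dim E+H(X\bmod E)$, we obtain subspaces $E_i$ with
$$\mathbb E\,H(Y^{(i)}\bmod E_i)=o(n),\qquad\mathbb E\,\big|\dim E_i-H(Y^{(i)})\big|=o(n).\tag{13}$$
The projection of $E_i$ to $V_i$ has codimension at most $H(Y^{(i)}\bmod E_i)$. So we can enlarge $E_i$ to make this projection onto, while keeping (13).

Let $\Lambda_i$ be the annihilator of $\{g:(0,g)\in E_i\}$ within the faces avoiding $i$. By (12) and (13),
$$\mathbb E\dim\Lambda_i=\mathbb E\operatorname{def}(a_i\mathcal A^2)+o(n)=o(n^2).\tag{14}$$
Also, given $a_i$, the coset $Y^{(i)}+E_i$ determines $\bar T$ on $a_i\Lambda_i$. Hence $J=\sum_i(a_i\Lambda_i+b_i\Lambda_i)$ satisfies $\mathbb E\,H(\bar T|_J)=o(n)$.

**Step 3: Adding the blocks.** Put $\bar E=\sum_iE_i$ and $E=\pi^{-1}(\bar E)$. The annihilator of this system is
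$$\Lambda=\{h:h_{(i)}\in\Lambda_i\text{ for all }i\}.$$
Let $\Lambda^*\supseteq\Lambda$ be the span of all face components of elements of the $\Lambda_i$, and let $\kappa=\dim(\Lambda^*\cap B\mathcal A^1)$. By (14), $\mathbb E\dim\Lambda^*=o(n^2)$. Since always $\kappa=O(n)$, Markov's inequality and Lemma 2.2 give $\mathbb E\kappa=o(n)$.

Lemma 2.1(2) gives $\dim J\ge2\sum_i\dim\Lambda_i-8\kappa$. With (12) and (14), this yields $\mathbb E[\operatorname{def}(B\mathcal A^2)-\operatorname{def}(J)]=o(n)$. Put $I=a\mathcal A^2+b\mathcal A^2$. Since $I+J\subseteq B\mathcal A^2$, inequality (11) gives
$$\mathbb E\operatorname{def}(I)\le\mathbb E\dim(I\cap J)+o(n).$$

We claim that $\dim(I\cap J)\le2\dim\Lambda+2\kappa$. Consider the space of relations
$$ah+bh'=\sum_i(a_ih_i+b_ih_i'),\qquad h_i,h_i'\in\Lambda_i.$$
By Lemma 2.1(2), the elements $p_i=h_{(i)}-h_i$ and $p_i'=h'_{(i)}-h_i'$ lie in $B\mathcal A^1$. Each face is avoided by exactly two indices $i,j$. On that face, $p_i-p_j$ and $p_i'-p_j'$ lie in $\Lambda^*\cap B\mathcal A^1$. So all these differences vanish on a subspace of relations of codimension at most $2\kappa$.

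On that subspace, $p_i=p_{(i)}$ and $p_i'=p'_{(i)}$ for common elements $p,p'\in\mathcal A^2$. Then $h-p$ and $h'-p'$ lie in $\Lambda$, and the right side of the relation equals $a(h-p)+b(h'-p')\in a\Lambda+b\Lambda$. This proves the claim.

Now $\dim\bar E=N+\dim\mathcal A^2-\dim\Lambda$. Using Lemma 2.1(3), we get
$$\mathbb E\,H(\pi Y,\pi Z)=2\,\mathbb EN+\mathbb E[\dim I-\operatorname{def}(I)]\ \ge\ \mathbb E[2\dim\bar E-N]-o(n).$$
Given their images under $\pi$, the variables $Y,Z$ are independent and uniform on the fibers. Restricting $[Z,\cdot]$ to elements of $E$ with zero direction shows that
$$\dim(E\cap C(Z))\le\dim E-N+\dim\{u:bu\in\Lambda\}\le\dim E-N+\kappa.$$
Therefore
$$\mathbb E\,H(Y,Z)\ge\mathbb E\big[\dim E+\dim(E\cap C(Z))\big]-o(n).\tag{15}$$
Also $\pi Y=\sum_iY^{(i)}$, so (13) gives $\mathbb E\,H(Y\bmod E)=o(n)$. The same holds for $Z$.

**Step 4: From entropies to probabilities.** Assertions 1 and 2 now follow from Markov's inequality. For assertion 3, put
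$$\xi_1=-\log\Pr[Z\mid\mathcal P]-\dim E,\qquad\xi_2=-\log\Pr[Y\mid\mathcal P,Z]-\dim(E\cap C(Z)).$$

Given its coset modulo $E$, the variable $Z$ has at most $|E|$ values. So, for each $s\ge0$, its conditional probability is below $3^{-s}/|E|$ with probability at most $3^{-s}$. It follows that
$$\mathbb E\max(\xi_1,0)\le\mathbb E\,H(Z\bmod E)+O(1)=o(n).$$
Since $[Z,Y]=0$, the variable $Y$ has at most $|E\cap C(Z)|$ values given $Z$ and $Y+E$. So the same bound holds for $\xi_2$.

By (15), $\mathbb E(\xi_1+\xi_2)\ge-o(n)$. Hence $\mathbb E|\xi_1|$ and $\mathbb E|\xi_2|$ are both $o(n)$, and Markov's inequality gives assertion 3. ∎

### Proof of Proposition 2.7

Ignore the negligible event $b\in W$, and put $W^+=W+\langle b\rangle$. Let $\mathcal P^+$ record $W^+$, the choices that define $W_1,\dots,W_4$, and $T(W^++\sum_iW_i,\cdot,\cdot)$. It does not record $W$.

Given $\mathcal P^+$, the space $W$ is uniform among the hyperplanes of $W^+$ that do not contain the line $W^+\cap(\tilde V_1\oplus\dots\oplus\tilde V_4)$. It is independent of $f$ and $a$. Together, $\mathcal P^+$ and $W$ determine $\mathcal P$.

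Say that $W$ is *good for* $Y$ if the three assertions of Proposition 2.6 hold. Given $\mathcal P^+$, this depends only on $W$ and $Y$. Indeed, changing $b$ within $W^+\setminus W$ changes $Z$ only by a sign and an element of $\ker\pi$. Neither operation affects $E\cap C(Z)$ or the probabilities in question.

**Step 1: Accuracy on cosets.** The space $W$ is the graph of a uniform linear map on $\tilde V_0$. Its points above two linearly independent vectors are independent and uniform on their fibers. So the average of a bounded function over any fixed translate of $W$ differs from its global average by $O(3^{-n})$ in mean square. By (3) and Chebyshev's inequality, with probability $1-o(1)$ both of the following hold:
$$\Big|\mathop{\mathbb E}_{w\in W^+}F(Y_w)\,\omega^{-f(w)}\Big|\ge\frac\eta2,\qquad\Big|\mathop{\mathbb E}_{w\in W^+}F(Y_{a+w})\,\omega^{-f(a+w)}\Big|\ge\frac\eta2.\tag{16}$$
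By (2), the restrictions $f|_{W^+}$ consistent with $\mathcal P^+$ differ by linear functions. By Parseval, at most $4/\eta^2$ of them satisfy the first inequality.

**Step 2: One set that suits many hyperplanes.** Given $\mathcal P^+$, choose $k=\lfloor n/2\rfloor$ independent copies $W^{(1)},\dots,W^{(k)}$ of $W$. Let $\mathcal P_l$ and $E^{(l)}$ be the corresponding pinnings and subspaces.

With probability $1-o(1)$ over $\mathcal P^+$ and these hyperplanes, two things hold. First, the linear forms defining the hyperplanes are independent. Second, with conditional probability at least $1/2$ over $(f,a)$, we have (16) and all but $o(k)$ of the hyperplanes are good for $Y$. Fix such an outcome.

There are only $3^{o(n)}$ possibilities for $f|_{W^+}$ and the set $\mathcal L$ of good indices. Fix the most likely pair. Let $S_0$ be the set of values of $Y$ on the resulting event, so that $\Pr[Y\in S_0\mid\mathcal P^+]$ is noticeable. Put
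$$S=S_0+\{Y_w:w\in W^+\}.$$

Choose one form $f_1$ that occurs in this event, and set $\tilde F(a,g)=F(a,g)\,\omega^{-f_1(a)}$. For any other such $f$, equation (2) shows that $f-f_1$ is constant on cosets of $W^+$. Hence
$$\big|\mathbb E_{w\in W^+}\tilde F(Y+Y_w)\big|\ge\eta/2\qquad\text{for all }Y\in S.\tag{17}$$

For $l\in\mathcal L$, let $K_l=E^{(l)}\cap C(Y_w)$, where $w$ is any vector in $W^+\setminus W^{(l)}$. Assertion 3 gives $|S|\ge3^{-o(n)}|K_l|$. By assertion 2, every coset of $E^{(l)}$ that meets $S$ is a sum of at most two popular cosets. Every element of $S$ commutes with $Y_w$. So $S$ is covered by $3^{o(n)}$ cosets of $K_l$, and therefore $|S+S|\le3^{o(n)}|S|$.

**Step 3: Squaring.** Let $\mu$ be the law of $Y^1+Y^2-Y^3$, where the three terms are independent and uniform in $S$. By Cauchy–Schwarz, $\mu(S)\ge|S|/|S+S|$, which is noticeable. The law $\mu$ is invariant under translation by each $Y_w$ with $w\in W^+$. So by (17),
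$$\mathop{\mathbb E}_{w\in W^+}\ \mathop{\mathbb E}_{Y\sim\mu}\tilde F(Y+Y_w)\overline{\tilde F(Y)}=\mathop{\mathbb E}_{Y\sim\mu}\Big|\mathop{\mathbb E}_{w\in W^+}\tilde F(Y+Y_w)\Big|^2\ge\frac{\mu(S)\,\eta^2}4 .$$
Thus the inner expectation on the left has noticeable modulus for a noticeable fraction of $w$. Only a $3^{-|\mathcal L|}$ fraction of $W^+$ lies in $W^{(l)}$ for every $l\in\mathcal L$. This is negligible, so we discard those $w$.

For a remaining $w$, choose $l\in\mathcal L$ with $w\notin W^{(l)}$, and put $Z=Y_w$. By (2), the function
$$G(Y)=F(Y+Z)\,\overline{F(Y)}\;\omega^{T(w,a,a)+T(w,w,a)},\qquad Y=(a,g),$$
has a $\mu$-mean of noticeable modulus.

By averaging, fix $Y^3$ and the cosets of $Y^1$ and $Y^2$ modulo $K_l$. The remaining sum over $Y^1,Y^2$ has modulus at least $3^{-o(n)}|K_l|^2$. By Parseval, it is at most $|K_l|^2$ times the largest Fourier coefficient of $G$ on a certain coset of $K_l$. So $G$ has a noticeable Fourier coefficient on that coset. The coset has the form
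$$(Y_0+E^{(l)})\cap C(Z),$$
where $Y_0+E^{(l)}$ is a signed sum of at most six popular cosets. Moreover, $Z+E^{(l)}$ is popular, $\Pr[Z\mid\mathcal P_l]\le3^{\varepsilon n}/|E^{(l)}|$, and assertion 1 holds for $E^{(l)}$.

**Step 4: Fixing a pinning.** The conclusions of Step 3 hold with noticeable probability for uniform $l\in\{1,\dots,k\}$ and uniform $w\in W^+\setminus W^{(l)}$. The pair $(\mathcal P_l,Y_w)$ is distributed as $(\mathcal P,Y_b)$ with $b$ uniform outside $W$. So there is a fixed pinning for which these conclusions hold with noticeable probability over $Z$. By the bound on $\Pr[Z\mid\mathcal P]$, they hold for at least $3^{-o(n)}|E|$ distinct values of $Z$.

There are at most $3^{\varepsilon n}$ popular cosets. So we may assume that all these $Z$ lie in one coset $Z_0+E$, and that all use the same coset $Y_0+E$.

Take the system $E+\langle Y_0,Z_0\rangle\le\mathcal Y_{\mathcal P}$. Its annihilator is contained in that of $E$. Define
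$$F_1(a,g)=F(a,g)\,\omega^{-f_0(a)},\qquad F_2=\overline{F_1}\cdot\mathbf 1_{Y_0+E}.$$
By (2), on $Y_0+E$ the function $G$ equals $F_1(Y+Z)F_2(Y)\,\omega^{(T-T_0)(w,a,a)}$ times an affine phase. In this system, $(T-T_0)(w,a,a)=g_Z(a_Y,a_Y)$. Finally, $|E\cap C(Z)|\ge|E|3^{-N}$. This gives (1). ∎

### Proof of Corollary 3.1

For the quantum bound, Alice sends her message for each of the $k$ polynomials.

For the classical bound, take $f_1,\dots,f_k$ and Bob's index $i$ uniform, and draw $(a,q)$ from $\mathcal D_{f_i}$. Fix the coins of an $\ell$-bit protocol so that its success probability is at least $2/3$. By (4), the correlation achieved by Alice's message, averaged over $i$ and the polynomials, is at least $1/3$.

For a fixed message, call $i$ *useful* if the corresponding correlation with $f_i$ has modulus at least $1/10$. These events are independent. By Theorem 1.3, each has probability at most $3^{-cm^3}$. So the probability that some message has at least $k/10$ useful indices is at most
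$$2^{\ell+1}\cdot2^k\cdot3^{-ckm^3/10}.$$
If this were at most $1/10$, the average correlation would be at most $3/10<1/3$. Hence $\ell=\Omega(km^3)$. ∎

### Proof of Theorem 1.1

Put $\ell=M+1-\log_2Q\ge1$.

*Lower bound.* If $\ell$ is below a sufficiently large constant, use the index function on $Q$ bits, which has $\mathrm R^1=\Omega(Q)$.

Otherwise put $m=\lfloor\sqrt\ell/16\rfloor$ and $k=\lfloor Q/(8m)\rfloor$. The hypothesis $Q\ge\sqrt M$ ensures that $k\ge1$. Bob's input to $\mathrm{Der}_{m,k}$ fits in $\log_2Q+3m^2\le M$ bits, and we give unused encodings the value 0. Corollary 3.1 gives $\mathrm Q^1\le Q$ and $\mathrm R^1=\Omega(km^3)=\Omega(Q\ell)$.

*Upper bound.* Let $\rho$ be Alice's $Q$-qubit message on input $x$, and let $E_y$ be Bob's accepting operator on input $y$. For each $y$ in the promise, put $O_y=(2\phi(x,y)-1)(2E_y-I)$. Then $\|O_y\|\le1$ and $\operatorname{Tr}(\rho O_y)\ge1/3$.

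Start with $K=0$, and let $\sigma=e^K/\operatorname{Tr}e^K$. While some $y$ has $\operatorname{Tr}(\sigma O_y)\le0$, add $O_y/6$ to $K$. By the Golden–Thompson inequality and $e^s\le1+s+s^2$ for $|s|\le1$, each step raises $\ln\operatorname{Tr}e^K$ by at most $1/36$. After $t$ steps,
$$\frac t{18}\le\operatorname{Tr}(\rho K)\le\ln\operatorname{Tr}e^K\le Q\ln2+\frac t{36}.$$
So the process stops within $25Q$ steps, and the final $\sigma$ predicts every answer.

This $\sigma$ depends only on the multiset of pairs $(y,\phi(x,y))$ that were used. Alice sends that multiset, which takes
$$\Big\lceil\log_2\binom{2^{M+1}+25Q}{25Q}\Big\rceil=O(Q\ell)$$
bits. ∎
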